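\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Statistical and Computational Limits of Forecasting Large-Scale Vector AutoRegressions with Omitted Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
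Leaving variables out of a Vector AutoRegression (VAR) produces a Vector AutoRegressive Moving Average (VARMA). This is a classical argument for forecasting with VARMA, and we ask whether it can be exploited at scale. We consider a Gaussian VAR(1) whose transition matrix has at most $s\ge2$ nonzero entries per row and column and operator norm at most $\rho<1$, and whose error covariance is sparse and well conditioned. We observe $d$ of its series at $T$ dates, with $d\ge T$ a fixed power of $T$, and a fixed fraction of the series is omitted. Up to logarithms, the minimax excess forecast error per series is $T^{-1}$, and a thresholded Yule--Walker VAR attains $T^{-\gamma}$ in polynomial time, where $\gamma=\log(\rho^{-2})/\log(s\rho^{-2})$. Under the planted clique conjecture, the best polynomial-time exponent is strictly below one for all $s$ and $\rho>0$. It equals $\gamma$ when $\rho$ is at most an explicit threshold, which is $s^{-1/2}$ if $s$ is a power of two. For all $s$ and $\rho$, and without any conjecture, low-degree forecasters cannot improve on $\gamma$ once $d$ is a large enough power of $T$. The gap disappears if directed paths among the omitted variables have bounded length.

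\section{Introduction}\label{sec:intro}

Even a large panel of time series records only part of the system that generates it. When the whole system is recorded and follows a sparse VAR, regularized estimators learn it at nearly the parametric rate \cite{BM,KC}. When some variables are left out, the rest generally follow a VARMA \cite[Chapter 11]{Lut}. Closure under marginalization is therefore among the first reasons given for preferring VARMA to VAR \cite{WBBM,DMTW}. This paper studies how much forecast accuracy can be gained from that structure in high dimensions, and whether the gain is within reach of an efficient algorithm.

We take an $n$-dimensional stationary VAR, of which the first $d$ coordinates are observed, possibly with measurement error:
\begin{equation}\label{model}
x_t=Ax_{t-1}+\varepsilon_t,\qquad y_t=Jx_t+e_t,\qquad J=[I_d:0].
\end{equation}
The matrix $A$ has at most $s$ nonzero entries in each row and column, and its operator norm is at most $\rho<1$. The number of omitted variables is proportional to $d$, with an arbitrarily small constant of proportionality. The task is to forecast $y_{T+1}$ from $y_1,\ldots,y_T$. No parameter needs to be identified.

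Wilms, Basu, Bien and Matteson \cite{WBBM} made VARMA estimation feasible at large scale by using one convex penalty to identify and to estimate a parsimonious representation. Their error bounds are informative when the observed series has a representation with small $\ell_1$-norm. Later proposals \cite{Zheng,PE} also place their assumptions on a model for the observed series. These works do not address whether parsimony survives marginalization, or what can be achieved when it does not.

The literature on latent processes is mainly concerned with parameter recovery under additional structure. Jalali and Sanghavi \cite{JS} treat a few latent series, each acting on many observed ones. Salehkaleybar et al.\ \cite{SEKZ} assume an acyclic latent network, and show that finding a smallest consistent one is NP-hard. Dalle and de Castro \cite{DC} obtain minimax rates for a noisy VAR with randomly missing entries. Fattahi \cite{Fat} estimates the Markov parameters of a partially observed system with inputs from polylogarithmically many samples.

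Hardness of prediction with latent variables is known for discrete models \cite{BKMM,SKLV}. Closest in spirit to our conclusion is the result of Sharan et al.\ \cite{SKLV} that, under a complexity conjecture, simple Markov predictors are essentially optimal among efficient predictors of hidden Markov models. For Gaussian data, computational barriers are known for sparse principal components, submatrices and canonical correlations \cite{BR,MW,GMZ,BBH}, and for sparse regression and graphical models \cite{KKMR}. These concern a planted rank-one signal whose support grows with the problem size. In \eqref{model} the degree and the condition number are both constant.

Our results are stated in terms of the exponent
\begin{equation}\label{gamma}
\gamma=\frac{\log(\rho^{-2})}{\log(s\rho^{-2})}\in(0,1).
\end{equation}
They assume Gaussian errors with sparse, well-conditioned covariance, and they measure excess forecast error averaged over the $d$ series. In the following summary $d=\lceil T^a\rceil$ with $a\ge1$ fixed, and logarithmic factors are ignored.

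\textbf{I. Omitted variables destroy sparsity but not the minimax rate.}
Every VARMA representation of $y_t$ can have nearly $d^2$ nonzero coefficients, already for $s=2$ (Proposition \ref{prop:dense}). Nevertheless, the minimax rate is $T^{-1}$, as for a fully observed sparse VAR (Proposition \ref{prop:minimax}).

\textbf{II. The polynomial-time exponent.}
A VAR fitted to thresholded autocovariances has rate $T^{-\gamma}$ (Proposition \ref{prop:upper}). Under the planted clique conjecture, no polynomial-time forecaster has a better exponent when $\rho\le\sqrt s/w$ (Proposition \ref{prop:pc}). Here $w$ is an explicit integer depending on $s$, and $w=s$ for powers of two. For instance, with $s=2$ and $\rho=1/2$, the minimax exponent is $1$ and the polynomial-time exponent is $2/3$. For larger $\rho$, the same conjecture still keeps the exponent strictly below one. For all $s$ and $\rho$, and large enough $a$, we also prove unconditionally that polynomials of degree $T^{o(1)}$ in the data cannot improve on $\gamma$ (Proposition \ref{prop:lowdeg}).

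\textbf{III. Short omitted paths cause no gap.}
If directed paths among the omitted variables have bounded length, a recursive estimator attains $T^{-1}$ in time polynomial in $d$ and $T$ (Proposition \ref{prop:upper}). The degree of the polynomial depends on $s$, $\rho$ and the path length. This result needs no identification condition and no sparsity of the moving average coefficients.

\section{Marginalization of the Sparse VAR}\label{sec:marg}

We define the forecasting problem in Section \ref{sec:problem}. Sections \ref{sec:loss} and \ref{sec:short} describe what remains of sparsity after variables are omitted.

\subsection{Forecasting Problem}\label{sec:problem}

Call a matrix \emph{$s$-sparse} if each of its rows and columns has at most $s$ nonzero entries, and write $\|\cdot\|$ for the Euclidean and operator norms. Fix an integer $s\ge2$ and numbers $\rho\in(0,1)$, $\delta\in(0,1]$ and $K\ge1$. The class $\cM$ consists of the stationary models \eqref{model} with $n=d+\lfloor\delta d\rfloor$ and mutually independent errors $\varepsilon_t\sim N(0,\Sigma_\varepsilon)$, $e_t\sim N(0,\Sigma_e)$, where $A,\Sigma_\varepsilon,\Sigma_e$ are $s$-sparse and
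\[
\|A\|\le\rho,\qquad K^{-1}I\preceq\Sigma_\varepsilon\preceq KI,\qquad 0\preceq\Sigma_e\preceq KI.
\]
The optimal forecast for a known model is $y^*=\E[y_{T+1}\mid y_1,\ldots,y_T]$. The worst-case risk of a forecaster $\hat y=\hat y(y_1,\ldots,y_T)$ is
\[
\cR(\hat y;\cM)=\sup_{\cM}\ \frac1d\,\E\|\hat y-y^*\|^2 .
\]
The quantity under the supremum is the mean squared forecast error of $\hat y$ minus that of $y^*$.

\subsection{Loss of Sparsity}\label{sec:loss}

Let $\Pi(L)y_t=a_t$ be the VAR($\infty$) form of $y_t$, with lag operator $L$ and innovations $a_t$. As in \cite{WBBM}, a VARMA representation is a pair of matrix polynomials $\Phi(L)=I-\sum_{j\ge1}\Phi_jL^j$ and $\Theta(L)=I+\sum_{j\ge1}\Theta_jL^j$ satisfying $\Phi(L)=\Theta(L)\Pi(L)$.

\begin{proposition}[Loss of Sparsity]\label{prop:dense}
There is $c>0$, depending only on $\delta$, such that for all large $d$ the class $\cM$ contains a model for which every VARMA representation, of any orders, has at least $cd^2/\log^2d$ nonzero coefficients.
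\end{proposition}

The proof is in Appendix \ref{app:marg}. In the example, the omitted variables apply a fast Hadamard transform to one group of observed series and pass the result to another group. Our lower bounds use the same construction.

\subsection{Short Omitted Paths}\label{sec:short}

Let $A_{22}$ be the block of $A$ that links omitted variables to omitted variables, and let $\cM_\ell$ be the subclass of $\cM$ with $A_{22}^\ell=0$. This condition, also used in \cite{SEKZ}, holds if the omitted variables form an acyclic network with no directed path of $\ell$ edges. A fully observed sparse VAR with measurement error belongs to $\cM_1$, on adding isolated omitted variables. Write $\Gamma_h=\E[y_ty_{t-h}^\top]$, so that $\Gamma_{-h}=\Gamma_h^\top$.

\begin{proposition}[A Contractive Yule--Walker Recursion]\label{prop:yw}
There are integers $q$ and $S$, depending only on $s,\rho,\ell$, such that every model in $\cM_\ell$ satisfies
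\begin{equation}\label{yw}
\Gamma_h=\sum_{j=1}^q\Phi_j\Gamma_{h-j}+\Omega_h\qquad(h\ge0)
\end{equation}
for some matrices with $\sum_j\|\Phi_j\|\le1/10$, with $\Omega_h=0$ for $h>q$, and with at most $S$ nonzero entries in each row of $[\Phi_1:\cdots:\Phi_q:\Omega_0:\cdots:\Omega_q]$.
\end{proposition}

The proof is in Appendix \ref{app:marg}. The autocovariances may be dense, but they are the fixed point of a contraction that has boundedly many parameters per row. The contraction need not be unique, and we never try to recover it.

\section{Estimation of the Forecast Function}\label{sec:est}

All our forecasters have two phases. Phase-I estimates the array $\Gamma=[\Gamma_0:\cdots:\Gamma_p]$ from the first $T_1=\lfloor T/2\rfloor$ observations. Phase-II converts the estimate $\wt\Gamma$ into a forecast.

\subsection{Phase-I: Denoising the autocovariances}

For a window $I\subset\{p+1,\ldots,T_1\}$ of consecutive dates, let $\wh\Gamma(I)$ be the array with blocks $|I|^{-1}\sum_{t\in I}y_ty_{t-h}^\top$. Write $\wh\Gamma$ when $I$ is the whole range. We consider three estimators.

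\textbf{Exhaustive search.} Group together the models of $\cM$ whose matrices $(A,\Sigma_\varepsilon,\Sigma_e)$ have the same zero pattern and the same entries after rounding down to multiples of $1/T$. Choose one representative of each group. Among the autocovariance arrays of the representatives, let $\wt\Gamma$ be one closest to $\wh\Gamma$ in Frobenius norm.

\textbf{Thresholding.} Apply $z\mapsto\operatorname{sign}(z)(|z|-\lambda)_+$ to every entry of $\wh\Gamma$. Thresholding is a standard method for covariances \cite{BL} and spectral densities \cite{SLKB}.

\textbf{Recursion.} For an array $\Xi=[\Xi_0:\cdots:\Xi_p]$, put $\Xi_{-h}=\Xi_h^\top$ for $h\ge1$ and define
\[
\cT_{\Phi,\Omega}(\Xi)_h=\sum_{j=1}^q\Phi_j\Xi_{h-j}+\Omega_h,\qquad 0\le h\le p.
\]
Let $k_*=\lceil\log_2T\rceil$. Cut the first half of the sample into $2k_*$ consecutive intervals of length $\lfloor T_1/(2k_*)\rfloor$, and let $I_k$ be interval number $2k$. Start from $\Gamma^{(0)}=0$. For $k=1,\ldots,k_*$, let $\Gamma^{(k)}$ be an array closest to $\wh\Gamma(I_k)$ in Frobenius norm among all $\cT_{\Phi,\Omega}(\Gamma^{(k-1)})$ for which $[\Phi:\Omega]$ has at most $S$ nonzero entries per row. Return $\wt\Gamma=\Gamma^{(k_*)}$. Each round consists of $d$ best-subset regressions of fixed size $S$, so the running time is $(dT)^{O(S)}$.

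\subsection{Phase-II: Solving the Yule--Walker equations}

Let $z_t=[y_t^\top:\cdots:y_{t-p+1}^\top]^\top$. The covariance matrix $M$ of $[y_{t+1}^\top:z_t^\top]^\top$ has $(i,j)$ block $\Gamma_{j-i}$. Form a symmetric matrix $\wt M$ from $\wt\Gamma$ in the same way, with $(\wt\Gamma_0+\wt\Gamma_0^\top)/2$ on the diagonal. Obtain $\wh M$ by clipping the eigenvalues of $\wt M$ to $[c_-,c_+]$, where
\[
c_-=\frac1{4K},\qquad c_+=\frac{2K}{(1-\rho)^2}.
\]
Partition $\wh M$ according to $(y_{t+1},z_t)$, and forecast with the fitted VAR($p$):
\begin{equation}\label{forecast}
\hat y=\wh M_{12}\wh M_{22}^{-1}z_T.
\end{equation}
For univariate series, prediction from a regularized and eigenvalue-corrected autocovariance matrix is studied in \cite{MP}. We denote our three forecasters by $\hat y_{\rm ex}$, $\hat y_{\rm th}$ and $\hat y_{\rm rec}$.

\subsection{Choosing Tuning Parameters}

We take $p=\lceil c_1\log T\rceil$ and $\lambda=c_2\sqrt{\log(dT)/T}$, where $c_1,c_2$ are sufficiently large constants depending on $\rho$ and $K$. The integers $q$ and $S$ are those of Proposition \ref{prop:yw}.

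\section{Theoretical Properties}\label{sec:theory}

Section \ref{sec:minimax} gives the minimax rate, and Section \ref{sec:poly} gives the rates of the two polynomial-time forecasters. Section \ref{sec:lower} contains the main results, which are the computational lower bounds.

\textit{Notation.} We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The positive constants $c,C,T_0$ depend only on $s,\rho,\delta,K$, on the tuning constants, and on $\ell$ where it appears. They may change from line to line. These parameters are held fixed in all statements about running time. As is customary in reductions to Gaussian problems \cite{BBH}, real arithmetic, elementary functions and Gaussian draws have unit cost, and standard matrix factorizations take polynomial time.

\begin{remark}[Dependence]\label{rem:dep}
For $h\ge0$,
\begin{equation}\label{acov}
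\Gamma_h=\sum_{j\ge0}JA^{h+j}\Sigma_\varepsilon(A^j)^\top J^\top+1_{\{h=0\}}\Sigma_e,
\qquad\text{so that}\qquad \|\Gamma_h\|\le C\rho^h.
\end{equation}
The singular values of $I-Ae^{-i\omega}$ lie in $[1-\rho,1+\rho]$. Hence $2\pi$ times the spectral density of $x_t$, or of $y_t$, has its eigenvalues in $[c_-,c_+]$. The same is then true of the covariance matrix of any finite stretch of either process.
\end{remark}

\subsection{Forecast Error without Computational Constraints}\label{sec:minimax}

\begin{proposition}[Minimax Rate]\label{prop:minimax}
For all $d\ge1$ and $T\ge T_0$,
\[
\frac cT\ \le\ \inf_{\hat y}\cR(\hat y;\cM)\ \le\ \cR(\hat y_{\rm ex};\cM)\ \le\ C\log T\,\frac{\log(dT)}T.
\]
\end{proposition}

The proof is in Appendix \ref{app:minimax}. Statistically, only the number of parameters in the full system matters, even though the observed series may have no sparse VARMA representation.

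\subsection{Forecast Error in Polynomial Time}\label{sec:poly}

\begin{proposition}[Polynomial-time Upper Bounds]\label{prop:upper}
For all $d\ge1$ and $T\ge T_0$, the following hold.

\noindent(a) \underline{Arbitrary omitted paths}:
\[
\cR(\hat y_{\rm th};\cM)\le C\log^2T\left(\frac{\log(dT)}T\right)^{\gamma}.
\]
(b) \underline{Short omitted paths}: for each fixed $\ell\ge1$,
\[
\cR(\hat y_{\rm rec};\cM_\ell)\le C\log^2T\,\frac{\log(dT)}T.
\]
\end{proposition}

The proof is in Appendix \ref{app:upper}. In part (a), paths of length $k$ connect a series to about $s^k$ others and contribute about $\rho^{2k}$ to its squared autocovariances. Estimating these connections one at a time costs $s^k/T$, and ignoring them costs $\rho^{2k}$. The two costs balance at $T^{-\gamma}$. Part (b) avoids this trade-off by assembling the effect of long paths from the estimated effects of shorter ones.

\subsection{Computational Lower Bounds}\label{sec:lower}

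Let $w=w(s)$ be the smallest order of a square matrix $W$ with entries in $\{0,\pm1\}$ and $WW^\top=sI$. Then $w=s$ whenever a Hadamard matrix of order $s$ exists, in particular when $s$ is a power of two. In general $s\le w\le2^{s-1}$, by the recursion $W_1=1$, $W_{j+1}=\left(\begin{smallmatrix}W_j&I\\I&-W_j\end{smallmatrix}\right)$ familiar from \cite{Huang}.

The first lower bound rests on the planted clique conjecture \cite{Jer,BR}.

\begin{assumption}[Planted Clique]\label{ass:pc}
Fix any $\beta\in(0,1/2)$. No randomized polynomial-time test distinguishes the random graph $G(2N,1/2)$ from the same graph with a clique added on $\lfloor N^\beta\rfloor$ uniformly chosen vertices, with both error probabilities tending to zero.
\end{assumption}

\begin{proposition}[Polynomial-time Lower Bound]\label{prop:pc}
Suppose Assumption \ref{ass:pc} holds. Fix $a\ge1$, let $d=\lceil T^a\rceil$, and put
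\[
\gamma'=\max\left\{\gamma,\ 1-\frac{\log s}{2\log w}\right\}<1.
\]
For every $\epsilon>0$, no randomized polynomial-time forecaster satisfies $\cR(\hat y;\cM)=O(T^{-\gamma'-\epsilon})$. If $\rho\le\sqrt s/w$, then $\gamma'=\gamma$, and $\gamma$ is the supremum of the exponents attainable in polynomial time.
\end{proposition}

The proof is in Appendix \ref{app:pc}. The bound applies to every efficient method, whether it fits a VARMA, a state-space model, or no model at all. For $\rho\le\sqrt s/w$, none of them has a better worst-case exponent than the VAR forecaster $\hat y_{\rm th}$. This holds for every $\delta>0$, and the hard models have $\Sigma_\varepsilon=I$, no measurement error and an acyclic network.

The second lower bound covers all $s$ and $\rho$. Say that a forecaster has \emph{interaction order} at most $r$ if each of its coordinates is a finite sum of measurable functions of at most polynomial growth, each depending on the sample paths of at most $r$ series. There is no limit on the number of terms or on the cost of evaluating them. This is coordinate degree in the sense of \cite{Kun}, with a whole series as one coordinate. The class includes all polynomials of degree at most $r$ in the data, which are a common proxy for efficient estimators \cite{SW}.

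\begin{proposition}[Low-degree Lower Bound]\label{prop:lowdeg}
Let $\xi=\log w/\log(s\rho^{-2})$. If $r\ge1$, $T\ge T_0$, $r\le T$ and $d\ge Cr(r^2T)^{2\xi}\log T$, then every forecaster of interaction order at most $r$ satisfies
\[
\cR(\hat y;\cM)\ge\frac{c\,(r^2T)^{-\gamma}}{\log T}.
\]
\end{proposition}

The proof is in Appendix \ref{app:lowdeg}. For $r=T^{o(1)}$ and $d=\lceil T^a\rceil$ with $a>2\xi$, the bound is $T^{-\gamma-o(1)}$. The exponent tends to zero as $\rho\to1$ or $s\to\infty$. It is about $0.13$ for $s=4$ and $\rho=0.9$.

\begin{remark}[Full-rank Planting]
A constant block of order $s^k$ and operator norm $\rho^k$ has entries $\rho^ks^{-k}$. A Hadamard block of the same order and norm has entries of size $\rho^ks^{-k/2}$, and this is the size needed to match Proposition \ref{prop:upper}(a). We therefore plant full-rank blocks. We also plant many of them, so that they affect the average forecast error, and use their exchangeability to reduce the analysis to one block.
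\end{remark}

\begin{remark}[Scope]
For $\rho>\sqrt s/w$, we do not determine the polynomial-time exponent under Assumption \ref{ass:pc}. We only place it in $[\gamma,\gamma']$. Proposition \ref{prop:lowdeg} is evidence that it equals $\gamma$, but low interaction order does not cover all efficient algorithms. In particular, we do not claim that it covers the clipping and inversion in Phase-II.
\end{remark}

\section{Conclusion}

Omitting variables from a sparse Gaussian VAR leaves its minimax forecast rate unchanged up to logarithms. Under the planted clique conjecture, with $d\ge T$ polynomial in $T$, it makes that rate unattainable in polynomial time. When in addition $\rho\le\sqrt s/w$, a regularized VAR already has the best possible exponent. The obstacle is long paths through omitted variables: if their length is bounded, the minimax rate is attainable in polynomial time up to logarithms.

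Three questions remain open. The first is to obtain the exponent $\gamma$ by a reduction when $\rho>\sqrt s/w$. The second is the case where the omitted variables are chosen at random, since our bounds are worst-case over that choice. The third is whether the subset searches in the recursive estimator can be replaced by convex programs, because its running time is a polynomial of large degree.

\appendix
\section*{Supplement}

Appendix \ref{app:marg} proves the results on marginalization. Appendix \ref{app:key} gives two lemmas that are used for the upper bounds in Appendices \ref{app:minimax} and \ref{app:upper}. Appendices \ref{app:pc} and \ref{app:lowdeg} prove the computational lower bounds.

\section{Proofs for Marginalization}\label{app:marg}

A \emph{partial permutation} is a $1$-sparse matrix with entries in $\{0,1\}$. Note that a Kronecker product of $k$ orthogonal $s$-sparse matrices $O_j$ is the ordinary product of the $k$ orthogonal $s$-sparse matrices $I\otimes O_j\otimes I$.

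\begin{lemma}[Embedding]\label{lem:embed}
Let $O$ be an $m\times m$ product of $k$ orthogonal $s$-sparse matrices. Let $E_b,F_b$, $1\le b\le B$, be $D\times m$ matrices such that $[E_1:\cdots:E_B]$ and $[F_1:\cdots:F_B]$ are partial permutations. For $0<\theta\le\rho^{k+2}$, put
\[
G=\theta\sum_{b=1}^BE_bOF_b^\top,\qquad \nu=k+2,\qquad \sigma^2=\sum_{j=0}^{k+1}\rho^{2j}.
\]
There is a model \eqref{model} with $s$-sparse $A$, $\|A\|\le\rho$, $\Sigma_\varepsilon=I$, $\Sigma_e=0$ and at most $(k+2)(Bm+D)$ omitted variables, whose observed variables are $D$ inputs $u_t$ and $D$ outputs $v_t$ satisfying
\begin{equation}\label{cell}
v_t=Gu_{t-\nu}+\zeta_t,\qquad u_t\sim N(0,I),\quad \zeta_t\sim N(0,\sigma^2I),
\end{equation}
with all $u_t,\zeta_t$ independent. Call output $i$ idle if row $i$ of $[E_1:\cdots:E_B]$ is zero. The statement also holds with the variance of $\zeta_{t,i}$ raised to $\sigma^2+\theta^2$ for every idle $i$.
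\end{lemma}

\begin{proof}
Write $O=O_k\cdots O_1$ and let $U_j=\operatorname{diag}(O_j,\ldots,O_j,I_D)$, with $B$ copies of $O_j$. Let $E_0$ be the diagonal indicator matrix of the idle outputs. Put $E=[E_1:\cdots:E_B:E_0]$ and $F=[F_1:\cdots:F_B:0]$. Both are partial permutations, and $EE^\top=I_D$. Introduce omitted layers $h^0,\ldots,h^k$ of dimension $Bm+D$, and set
\begin{align*}
u_t&=\varepsilon^u_t, & h^0_t&=\theta\rho^{-k-1}F^\top u_{t-1}+\varepsilon^0_t,\\
h^j_t&=\rho\,U_jh^{j-1}_{t-1}+\varepsilon^j_t\quad(1\le j\le k), & v_t&=\rho Eh^k_{t-1}+\varepsilon^v_t.
\end{align*}
Each layer feeds only the next one, through an $s$-sparse block of norm at most $\rho$. Thus $A$ is $s$-sparse and $\|A\|\le\rho$. Substitution gives \eqref{cell} with
\[
\zeta_t=\varepsilon^v_t+\sum_{j=0}^k\rho^{k+1-j}EU_k\cdots U_{j+1}\,\varepsilon^j_{t-(k+1-j)}.
\]
Each shock enters $\zeta$ at only one date, and each matrix $EU_k\cdots U_{j+1}$ has orthonormal rows. So the $\zeta_t$ are independent $N(0,\sigma^2I)$.

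For the last statement, add an omitted $D$-dimensional standard white noise $u'_t$, and add $\theta\rho^{-k-1}u'_{t-1}$ to the last $D$ coordinates of $h^0_t$. The block feeding $h^0$ remains a multiple of a partial permutation, and $v_t$ gains the term $\theta E_0u'_{t-\nu}$.
\end{proof}

We call such a model a \emph{cell}. Independent cells with at most $d$ observed and $\delta d$ omitted variables in total give a model in $\cM$, after padding with independent white noises. For $T\ge\nu$, the optimal forecast of the outputs of a cell is $Gu^\circ$, where $u^\circ=u_{T+1-\nu}$. The vector $u^\circ$ is independent of the rest of the sample.

\begin{proof}[Proof of Proposition \ref{prop:dense}]
Let $k$ be the largest integer with $(k+2)2^{k+1}\le\delta d$. Apply Lemma \ref{lem:embed} with $B=1$, $D=m=2^k$, $E_1=F_1=I$ and $O=(W_2/\sqrt2)^{\otimes k}$. Then $m\ge cd/\log d$, and all $m^2$ entries of $G$ are nonzero. By \eqref{cell}, $\Pi(L)=I-\Pi_\nu L^\nu$, where $G$ is the only nonzero block of $\Pi_\nu$. Comparing coefficients of $L^\nu$ in $\Phi(L)=\Theta(L)\Pi(L)$ gives $\Phi_\nu+\Theta_\nu=\Pi_\nu$. So $\Phi_\nu$ and $\Theta_\nu$ together have at least $m^2$ nonzero entries.
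\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:yw}]
Let $Q=I-J^\top J$. Then $x_t=J^\top(y_t-e_t)+Q\varepsilon_t+QAx_{t-1}$, and $(QA)^{\ell+1}=(QAQ)^\ell A=0$. Iterating,
\[
x_t=\sum_{j=0}^\ell(QA)^j\{J^\top(y_{t-j}-e_{t-j})+Q\varepsilon_{t-j}\}.
\]
Choose $\ell_0\ge1$ with $\rho^{\ell_0}/(1-\rho)\le1/10$, and set $q=\ell_0+\ell$. Substitute the last display, at date $t-\ell_0$, into $y_t=JA^{\ell_0}x_{t-\ell_0}+\sum_{j<\ell_0}JA^j\varepsilon_{t-j}+e_t$. This gives $y_t=\sum_{j=1}^q\Phi_jy_{t-j}+\omega_t$, where
\[
\Phi_{\ell_0+j}=JA^{\ell_0}(QA)^jJ^\top\quad(0\le j\le\ell)
\]
and the other $\Phi_j$ vanish. Hence $\sum_j\|\Phi_j\|\le1/10$. The remainder $\omega_t$ is a linear combination of $\varepsilon_{t-j}$ and $e_{t-j}$ for $0\le j\le q$. Its coefficient matrices, like the $\Phi_j$, are $s^q$-sparse.

Equation \eqref{yw} follows with $\Omega_h=\E[\omega_ty_{t-h}^\top]$. We have
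\[
\E[\varepsilon_{t-j}y_{t-h}^\top]=\Sigma_\varepsilon(A^{j-h})^\top J^\top\ \text{ if } j\ge h,\qquad \E[e_{t-j}y_{t-h}^\top]=\Sigma_e\ \text{ if } j=h,
\]
and these expectations vanish otherwise. So $\Omega_h=0$ for $h>q$. For $h\le q$, $\Omega_h$ is a sum of at most $q+2$ matrices that are $s^{2q+1}$-sparse. This gives the constant $S$.
\end{proof}

\section{Key Technical Ingredients}\label{app:key}

\begin{lemma}[Deviation Bound]\label{lem:dev}
Let $I$ be a window of length $\tau$ and let $\Delta=[\Delta_0:\cdots:\Delta_p]$ be nonrandom. For $x>0$, with probability at least $1-2e^{-x}$,
\[
|\langle\wh\Gamma(I)-\Gamma,\Delta\rangle|\le C\Big(\|\Delta\|_F\sqrt{x/\tau}+\frac x\tau\sum_{h=0}^p\|\Delta_h\|\Big).
\]
\end{lemma}

\begin{proof}
Let $Y$ stack the observations. Then $\langle\wh\Gamma(I),\Delta\rangle=Y^\top QY$, where $Q$ has block $\Delta_h/\tau$ at position $(t,t-h)$ for $t\in I$. Thus $\|Q\|_F^2=\|\Delta\|_F^2/\tau$ and $\|Q\|\le\sum_h\|\Delta_h\|/\tau$. The Hanson--Wright inequality \cite{RV} states that for a standard Gaussian vector $Z$, the form $Z^\top Q'Z$ is within $C(\|Q'\|_F\sqrt x+\|Q'\|x)$ of its mean with probability at least $1-2e^{-x}$. Apply it with $Q'=R^{1/2}QR^{1/2}$, where $R=\operatorname{Var}(Y)\preceq c_+I$.
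\end{proof}

\begin{lemma}[Phase-II Error]\label{lem:plug}
For $T\ge T_0$, any model in $\cM$, and any $\wt\Gamma$ computed from $y_1,\ldots,y_{T_1}$, the forecast \eqref{forecast} satisfies
\[
\frac1d\,\E\|\hat y-y^*\|^2\le C\,\E\min\Big\{1,\ \frac pd\|\wt\Gamma-\Gamma\|_F^2\Big\}+\frac CT.
\]
\end{lemma}

\begin{proof}
Put $P=M_{12}M_{22}^{-1}$ and $\wh P=\wh M_{12}\wh M_{22}^{-1}$.

We first bound the truncation error by the conjugation argument of \cite{CT}. Let $R$ be the covariance matrix of $(y_1,\ldots,y_{T+1})$, and let $\Lambda$ be block diagonal with blocks $e^{\eta t}I_d$. By \eqref{acov}, for a small constant $\eta>0$,
\[
\|\Lambda R\Lambda^{-1}-R\|\le2\sum_{h\ge1}(e^{\eta h}-1)\|\Gamma_h\|\le c_-/2 .
\]
Hence $\|\Lambda R^{-1}\Lambda^{-1}\|\le2/c_-$. We have $y^*=\sum_{j=1}^TP_jy_{T+1-j}$, where
\[
P_j=-\{(R^{-1})_{T+1,T+1}\}^{-1}(R^{-1})_{T+1,T+1-j},\qquad\text{so that}\qquad\|P_j\|\le(2c_+/c_-)e^{-\eta j}.
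\]
Since $Pz_T=\E[y^*\mid z_T]$,
\[
\E\|y^*-Pz_T\|^2\le c_+\sum_{j>p}\|P_j\|_F^2\le Cde^{-2\eta p}\le Cd/T,
\]
provided $c_1\ge1/(2\eta)$.

Next, clipping is the Frobenius projection onto the convex set $\{c_-I\preceq\cdot\preceq c_+I\}$, which contains $M$. Therefore $\|\wh M-M\|_F^2\le2(p+1)\|\wt\Gamma-\Gamma\|_F^2$. Both $P$ and $\wh P$ have $d$ rows and norm at most $c_+/c_-$, and
\[
\wh P-P=\{\wh M_{12}-M_{12}-P(\wh M_{22}-M_{22})\}\wh M_{22}^{-1}.
\]
It follows that $\|\wh P-P\|_F^2\le C\min\{d,\ p\|\wt\Gamma-\Gamma\|_F^2\}$.

Finally, condition on $(x_t,e_t)_{t\le T_1}$, which determines $\wh P$. For large $T$ we have $p\le T/4$. Then $z_T$ has conditional covariance at most $c_+I$, and its conditional mean has squared norm at most $C\rho^{T/2}\|x_{T_1}\|^2$. Thus
\[
\E\|(\wh P-P)z_T\|^2\le c_+\E\|\wh P-P\|_F^2+Cd\rho^{T/2}.
\]
Combining the three bounds proves the lemma.
\end{proof}

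\section{Proof of Proposition \ref{prop:minimax} (Minimax Rate)}\label{app:minimax}

\textit{Upper bound.} The three parameter matrices have at most $3n\le6d$ rows. Each row has at most $s$ nonzero entries, all bounded by $K$. So the set $\mathcal N$ of representatives satisfies $\log|\mathcal N|\le Cd\log(dT)$.

Let $\Gamma'$ be the array of the representative of the true model. The parameter matrices of these two models differ by $s$-sparse matrices with entries at most $1/T$, hence by at most $s/T$ in norm. By \eqref{acov} and $\|A^j-A'^j\|\le j\rho^{j-1}\|A-A'\|$, we get $\|\Gamma_h-\Gamma_h'\|\le C(h+1)\rho^h/T$. Hence $\|\Gamma-\Gamma'\|_F^2\le Cd/T^2$.

Put $\Delta=\wt\Gamma-\Gamma'$. The definition of $\wt\Gamma$ gives
\[
\|\Delta\|_F^2\le2\langle\wh\Gamma-\Gamma,\Delta\rangle+2\|\Gamma-\Gamma'\|_F\|\Delta\|_F.
\]
There are at most $|\mathcal N|$ possible values of $\Delta$, and each has $\sum_h\|\Delta_h\|\le C$. By Lemma \ref{lem:dev} and a union bound, for every $x>0$,
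\[
\|\Delta\|_F^2\le C(\log|\mathcal N|+x)/T+Cd/T^2
\]
with probability at least $1-2e^{-x}$. Integrating gives $\E\|\wt\Gamma-\Gamma\|_F^2\le Cd\log(dT)/T$. Now apply Lemma \ref{lem:plug}.

\textit{Lower bound.} Let the observed series be independent AR(1) processes with unit error variance. Draw their coefficients independently and uniformly from $\{\pm\phi\}$, where $\phi=1/(5\sqrt T)\le\rho$. Fix one series and condition on the others. Its two possible densities $f_+,f_-$ have Kullback--Leibler divergence $2\phi^2(T-1)/(1-\phi^2)\le1/8$, so their total variation distance is at most $1/4$. Its last observation $z$ satisfies $\PP(|z|\ge1/2)\ge0.6$ under either density, and its optimal forecast is $\pm\phi z$. The Bayes risk for this series is therefore at least
\[
\phi^2\int z^2\min(f_+,f_-)\ge\frac{\phi^2}4(0.6-0.25)\ge \frac cT. \tag*{\qed}
\]

\section{Proof of Proposition \ref{prop:upper} (Upper Bounds)}\label{app:upper}

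By Lemma \ref{lem:plug}, both risks are at most $C$. We may therefore assume $\log(dT)\le T$ in part (a), and $\log^2T\log(dT)\le T$ in part (b).

\begin{proof}[Proof of (a)]
By Lemma \ref{lem:dev} and a union bound, all entries of $\wh\Gamma-\Gamma$ are at most $\lambda$ in absolute value with probability at least $1-1/T$. On this event, an entry with true value $z$ is estimated with error at most $\min\{|z|,2\lambda\}$.

For an integer $k\ge0$, let $\Gamma_h^{[k]}$ retain from \eqref{acov} the terms with $h+2j\le k$ and the term in $\Sigma_e$. It vanishes for $h>k$ and has at most $3s^{k+1}$ nonzero entries per row. Also $\|\Gamma_h-\Gamma_h^{[k]}\|\le C\rho^{\max(h,k)}$. Use the bound $2\lambda$ on the support of $\Gamma_h^{[k]}$ and the bound $|z|$ off it. This gives
\[
\|\wt\Gamma-\Gamma\|_F^2\le Cd(k+1)(\lambda^2s^k+\rho^{2k}).
\]
Take the largest $k$ with $(s\rho^{-2})^k\le T/\log(dT)$. Then $k\le C\log T$ and
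\[
\lambda^2s^k\le C\rho^{2k}=C(s\rho^{-2})^{-\gamma k}\le C\{\log(dT)/T\}^\gamma.
\]
Lemma \ref{lem:plug} completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\cT$ be the map with the coefficients of Proposition \ref{prop:yw}, so that $\cT(\Gamma)=\Gamma$. For large $T$ we have $p\ge q$. For fixed $j\le q$, each block of $\Xi$ occurs at most twice, up to transposition, among $\Xi_{h-j}$, $0\le h\le p$. Hence
\begin{equation}\label{contract}
\|\cT(\Xi)-\Gamma\|_F\le(\sqrt2/10)\|\Xi-\Gamma\|_F.
\end{equation}

Consider row $i$ in round $k$. The candidate rows are the linear combinations of at most $S$ members of a list of at most $2d(p+1)$ vectors, and the list is determined by $\Gamma^{(k-1)}$. Let $g,\hat g,\tilde g,g^\circ$ be row $i$ of $\Gamma,\wh\Gamma(I_k),\Gamma^{(k)},\cT(\Gamma^{(k-1)})$, respectively. Let $Z_{ki}$ be the supremum of $\langle\hat g-g,v\rangle$ over unit vectors $v$ spanned by at most $2S$ members of the list. Since $g^\circ$ is a candidate,
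\[
\|\tilde g-g^\circ\|^2\le2\langle\hat g-g^\circ,\tilde g-g^\circ\rangle\le2(\|g-g^\circ\|+Z_{ki})\|\tilde g-g^\circ\|.
\]
So $\|\tilde g-g\|\le3\|g-g^\circ\|+2Z_{ki}$. Combining the rows, and using \eqref{contract} and $3\sqrt2/10<1/2$,
\begin{equation}\label{step}
\|\Gamma^{(k)}-\Gamma\|_F\le\tfrac12\|\Gamma^{(k-1)}-\Gamma\|_F+2\sqrt d\,\max_iZ_{ki}.
\end{equation}

The window length satisfies $\tau\ge cT/\log T\ge c\log T\log(dT)$. Suppose for the moment that $\wh\Gamma(I_k)$ were independent of $\Gamma^{(k-1)}$. There are at most $\{2d(p+1)\}^{2S}$ spans, and the unit sphere of each has a $1/2$-net of size at most $5^{2S}$. An array $\Delta$ with $\|\Delta\|_F=1$ has $\sum_h\|\Delta_h\|\le\sqrt{p+1}$. Lemma \ref{lem:dev} with $x=C\log(dT)$ and a union bound would then give
\begin{equation}\label{zbound}
\max_iZ_{ki}\le C\Big\{\sqrt{\frac{\log(dT)}\tau}+\frac{\sqrt p\,\log(dT)}\tau\Big\}\le C\sqrt{\frac{\log(dT)}\tau}
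\end{equation}
with probability at least $1-T^{-2}$.

This covers $k=1$. For $k\ge2$, $\Gamma^{(k-1)}$ uses dates up to some $t_0$, and $\wh\Gamma(I_k)$ uses dates from some $t_1\ge t_0+\tau/2$ onward. By the Markov property, their mutual information is at most that of $x_{t_0}$ and $x_{t_1}$. With $V=\operatorname{Var}(x_{t_1}\mid x_{t_0})\succeq K^{-1}I$, the latter equals
\[
\tfrac12\log\det\big\{I+V^{-1}A^{t_1-t_0}\operatorname{Var}(x_{t_0})(A^{t_1-t_0})^\top\big\}\le Cd\rho^{\tau}\le T^{-4}
\]
for $T\ge T_0$. By Pinsker's inequality, \eqref{zbound} holds under the actual law with probability at least $1-2T^{-2}$.

So \eqref{zbound} holds in all rounds with probability at least $1-C/T$. Iterating \eqref{step} from $\|\Gamma\|_F\le C\sqrt d$ gives $\|\wt\Gamma-\Gamma\|_F^2\le Cd\log T\log(dT)/T$ on that event. Apply Lemma \ref{lem:plug}.
\end{proof}

\section{Proof of Proposition \ref{prop:pc} (Planted Clique)}\label{app:pc}

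Put $\alpha=\log s/\log w$ and $\xi=\log w/\log(s\rho^{-2})$. Then $\alpha\xi=1-\gamma$ and $\gamma'=1-\alpha\min\{\xi,1/2\}$. The condition $\rho\le\sqrt s/w$ is equivalent to $\xi\le1/2$. So the last claim of the proposition follows from the first and Proposition \ref{prop:upper}(a).

Suppose a polynomial-time forecaster has worst-case risk $\cR=O(T^{-\gamma'-\epsilon})$. Fix $0<\beta<\min\{\xi,1/2\}$ with
\begin{equation}\label{beta}
1-\alpha\beta<\gamma'+\epsilon.
\end{equation}
We build a test that contradicts Assumption \ref{ass:pc}. For large $N$, set
\[
\kappa=\lfloor N^\beta\rfloor,\quad T=\lceil N\log^4N\rceil,\quad B=\lfloor N/\kappa\rfloor+1,\quad \mu_0=\frac1{\log N},\quad \mu=\frac{\mu_0}{3\sqrt T}.
\]
Let $m_0=w^{k_0}$ be the smallest power of $w$ that is at least $\kappa$, and let $H=W^{\otimes k_0}$. Each row of $H$ has $s^{k_0}=m_0^\alpha$ nonzero entries. Put $b_0=s^{k_0}/(6w)$. Then $cN^{\alpha\beta}\le b_0\le\kappa/6$.

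Split the vertices into $N$ left and $N$ right vertices. A planted clique has $\kappa_1$ left and $\kappa_2$ right vertices, and $\kappa_1,\kappa_2\ge\kappa/3$ with probability $1-o(1)$. The test runs Steps 2--5 below for every such pair with $\kappa_1+\kappa_2=\kappa$, and reports a clique if any run succeeds. In the planted case we condition on the clique and analyze the run with the correct pair.

\medskip\noindent\textbf{Step 1: A prior on cells.}
Take $D=2N$. Give every output $i$ and every input $j$ independent uniform labels $l_i,l'_j\in\{1,\ldots,m_0\}$. Choose uniformly at random disjoint sets of outputs $\cI_1,\ldots,\cI_B$ of size $\kappa_1$, and disjoint sets of inputs $\cJ_1,\ldots,\cJ_B$ of size $\kappa_2$. Define
\begin{equation}\label{prior}
G_{ij}=\mu H_{l_il'_j}\ \text{ if }(i,j)\in\textstyle\bigcup_b\cI_b\times\cJ_b,\qquad G_{ij}=0\ \text{ otherwise}.
\end{equation}
Let $g=2^{k_1}$ be the smallest power of two that is at least $\log N$. Call the draw \emph{regular} if no label occurs more than $g$ times in any $\cI_b$ or $\cJ_b$. These sets have at most $m_0$ elements, so a draw is irregular with probability at most $2Bm_0/g!$. This decays faster than any power of $N$.

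We check that a regular draw satisfies the conditions of Lemma \ref{lem:embed}. Let $H'=W_2^{\otimes k_1}$, whose first row and first column consist of ones. Take
\[
O=\frac{H\otimes H'\otimes H'}{s^{k_0/2}g},\qquad m=m_0g^2,\qquad k=k_0+2k_1,\qquad \theta=\mu s^{k_0/2}g.
\]
Assign the $o$-th member of $\cI_b$ with label $l$ to row $(l,o,1)$ of $O$. Assign the $o'$-th member of $\cJ_b$ with label $l'$ to column $(l',1,o')$. These assignments are injective and define $E_b$ and $F_b$. The corresponding entry of $\theta O$ is $\mu H_{ll'}$, as \eqref{prior} requires. Moreover,
\[
\theta^2\rho^{-2k-4}=\mu^2\,m_0^{1/\xi}\,g^2\rho^{-4k_1-4}\le N^{\beta/\xi-1}(\log N)^{C}\longrightarrow0,
\]
so $\theta\le\rho^{k+2}$ for large $N$.

The cell has $4N$ observed variables and at most $n_0=(k+2)(Bm+2N)$ omitted ones, where $4N\le n_0\le CN\log^3N$. Since $d\ge T$, a model in $\cM$ can hold $n_c=\lfloor\delta d/n_0\rfloor\ge1$ cells, and
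\begin{equation}\label{cells}
d/n_c\le CN\log^3N.
\end{equation}

\medskip\noindent\textbf{Step 2: From the graph to a noisy copy of $G$.}
We first make the edges Gaussian, by the method of \cite{MW,BBH}. Let $\varphi$ be the standard normal density, and put $\psi(x)=\min\{1,e^{\mu_0x-\mu_0^2/2}-1\}\in[-1,1]$. Then $\int\psi\varphi=-\epsilon_0$, where
\[
0\le\epsilon_0\le\PP\{N(\mu_0,1)>(\log2)/\mu_0\}\le e^{-c\log^2N}.
\]
For each left--right pair, let $\chi=1$ if the edge is present and $\chi=-1$ if it is not. Draw $x\sim N(0,1)$ and accept it with probability $\{1+\chi\psi(x)\}/2$. Make up to $N$ attempts, and abandon the run if all fail. An accepted value has density $\varphi(1+\chi\psi)/(1-\chi\epsilon_0)$. For $\chi=1$, this is within $O(\epsilon_0)$ of $N(\mu_0,1)$ in total variation. Averaged over a fair $\chi$, it is within $O(\epsilon_0)$ of $N(0,1)$. Up to a total variation error $o(1)$, we thus obtain an $N\times N$ matrix of independent unit-variance Gaussians, with mean $\mu_0$ on the clique and mean zero elsewhere.

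Now draw the labels and the first $B-1$ blocks from the prior. They leave at least $N$ outputs and $N$ inputs unused. Map the left and right vertices to unused outputs and inputs by uniformly random injections, and place the $N\times N$ matrix accordingly inside a $D\times D$ matrix. Fill the $B-1$ blocks with independent $N(\mu_0,1)$ entries, and all other positions with independent $N(0,1)$ entries. Multiply entry $(i,j)$ by $H_{l_il'_j}$ if that number is nonzero, and replace the entry by a fresh $N(0,1)$ draw otherwise. Finally, divide by $3\sqrt T$.

Let $\cI_B$ and $\cJ_B$ be the images of the two sides of the clique. Up to the error $o(1)$, the result is
\[
Y=G+Z/(3\sqrt T),
\]
where the labels and all $B$ blocks follow the prior, and $Z$ is an independent standard Gaussian matrix.

\medskip\noindent\textbf{Step 3: From the noisy copy to a time series.}
For $D\le T$, the singular values of a $D\times T$ standard Gaussian matrix lie within $\sqrt D+x$ of $\sqrt T$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}. Since $D=o(T)$, they lie in $[\sqrt T/2,3\sqrt T]$ with probability $1-o(1)$.

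Draw such a matrix $U=[u_{1-\nu}:\cdots:u_{T-\nu}]$, and abandon the run if $\|U\|>3\sqrt T$. Otherwise $\sigma^2I-U^\top U/(9T)\succeq0$, because $\sigma\ge1$. Draw $Z'$ with independent centered Gaussian rows having this covariance, and set
\[
[v_1:\cdots:v_T]=YU+Z'=GU+\{ZU/(3\sqrt T)+Z'\}.
\]
Given $U$ and the prior draw, the matrix in braces has independent $N(0,\sigma^2)$ entries. Add fresh inputs $u_{T-\nu+1},\ldots,u_T$. Up to a total variation error $o(1)$, this is a sample from \eqref{cell}.

Draw $n_c-1$ further matrices from the prior and simulate \eqref{cell} for each of them. Insert our cell among these at a uniformly random position, and pad with white noise. From now on we analyze the exact laws, which changes all probabilities by $o(1)$.

\medskip\noindent\textbf{Step 4: From forecasts to an estimate of $G$.}
Draw a fresh $D\times T$ standard Gaussian matrix $U'$. Run the forecaster $T$ times, each time replacing the vector $u^\circ$ of our cell by one column of $U'$. Collect the forecasts of the outputs of our cell as the columns of a matrix $V'$, and set
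\[
\wh G=V'U'^\top(U'U'^\top)^{-1}.
\]
Let $\mathcal E$ be the event that all $n_c$ draws are regular and that the smallest singular value of $U'$ is at least $\sqrt T/2$. Since $n_c$ is polynomial in $N$, $\PP(\mathcal E)\to1$. On $\mathcal E$ we have $\|\wh G-G\|_F^2\le4\|V'-GU'\|_F^2/T$.

Given regular draws, each call to the forecaster receives a sample from a model in $\cM$, so its total expected squared error is at most $d\cR$. The position of our cell is uniform and independent of that model and sample. Hence
\[
\E\big[\|\wh G-G\|_F^2\,1_{\mathcal E}\big]\le4d\cR/n_c.
\]
The matrix $\wh G$ is computed from $Y$ and independent randomness. The $B$ blocks are exchangeable, and permuting their indices changes neither $G$ nor $\mathcal E$. So the rows in $\cI_B$ account for at most a fraction $1/B$ of this expectation. Using \eqref{cells} and $B\kappa_1\ge N/3$,
\[
\E\Big[\min_{i\in\cI_B}\|\wh G_{i\cdot}-G_{i\cdot}\|^2\,1_{\mathcal E}\Big]\le\frac{4d\cR}{n_cB\kappa_1}\le C\cR\log^3N.
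\]
On the other hand, $b_0\mu^2\ge cN^{\alpha\beta-1}/\log^6N$. By \eqref{beta} and Markov's inequality, with probability $1-o(1)$ some $i\in\cI_B$ satisfies
\begin{equation}\label{goodrow}
\|\wh G_{i\cdot}-G_{i\cdot}\|^2\le b_0\mu^2/40.
\end{equation}

\medskip\noindent\textbf{Step 5: The test.}
For each output $i$, let $\mathcal C_i$ be the set of right vertices whose image $j$ has $|\wh G_{ij}|>\mu/2$. The run succeeds if, for some $i$, we have $|\mathcal C_i|\ge b_0/2$ and at least $b_0/2$ left vertices are each adjacent to at least three quarters of $\mathcal C_i$.

Suppose a clique is planted. For $i\in\cI_B$, the number of nonzero entries of $G_{i\cdot}$ is binomial with mean $\kappa_2s^{k_0}/m_0\ge2b_0$. By a Chernoff bound, all these rows have at least $b_0$ nonzero entries with probability $1-o(1)$. Their supports lie in $\cJ_B$. For a row satisfying \eqref{goodrow}, thresholding at $\mu/2$ misclassifies at most $b_0/10$ entries. So $\mathcal C_i$ contains at least $0.9b_0$ clique vertices and at most $0.1b_0$ others. Each of the $\kappa_1\ge b_0/2$ left clique vertices is then adjacent to at least three quarters of $\mathcal C_i$, and the run succeeds.

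Suppose no clique is planted. A success in any run exhibits left and right sets, of sizes $x,y\ge b_0/2$, with edge density at least $3/4$ between them. By Hoeffding's inequality, the probability that such sets exist is at most
\[
\sum_{x,y\ge b_0/2}N^{x+y}e^{-xy/8}\le\sum_{x,y\ge b_0/2}\big(Ne^{-b_0/32}\big)^{x+y}\longrightarrow0.
\]

All steps take time polynomial in $N$, and both error probabilities tend to zero. This contradicts Assumption \ref{ass:pc}. \qed

\section{Proof of Proposition \ref{prop:lowdeg} (Low Degree)}\label{app:lowdeg}

We first treat a single hidden block. Let $\cS$ consist of $m$ out of $N$ inputs and $m$ out of $N$ outputs, chosen independently and uniformly, together with a random ordering of each. Let $X$ be a $2N\times T$ matrix with one row per series. Given $\cS$, suppose the columns of $X$ are independent $N(0,I+K_\cS)$. Here $K_\cS$ is supported on $\cS\times\cS$, has zero diagonal, and has entries bounded by $\mu$ in absolute value.

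\begin{lemma}[One Hidden Block]\label{lem:one}
Suppose $2r^2T\mu^2\le1$ and $N\ge100rm^2$. Let $f(X)$ be a finite sum of functions of at most polynomial growth, each depending on at most $r$ rows. Let $i$ be an output and $j$ an input, and let $g(\cS)$ satisfy $|g(\cS)|\le\mu1_{\{i,j\in\cS\}}$. Then
\[
|\E[g(\cS)f(X)]|\le6\mu(m/N)^2\{\E f(X)^2\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the law under which all entries of $X$ are independent $N(0,1)$, and write $\|\cdot\|_{\mathbb Q}$ for its $L^2$-norm. Take the Hoeffding decomposition $f=\sum_{|\cA|\le r}f_\cA$ under $\mathbb Q$. Here $f_\cA$ depends on the rows in $\cA$ and integrates to zero over each of them, so the terms are orthogonal. Put $\pi_0=m/N$. Every set of series $\cA$ satisfies $\PP(\cA\subset\cS)\le\pi_0^{|\cA|}$.

Fix $\cS$. For $|\cA|\le r$, let $\mathcal L_\cA$ be the likelihood ratio of the rows in $\cA$ with respect to $\mathbb Q$, and let $K_{\cS,\cA}$ be the corresponding submatrix of $K_\cS$. Since $\|K_{\cS,\cA}\|_F^2\le r^2\mu^2\le1/(2T)$,
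\[
\|\mathcal L_\cA\|_{\mathbb Q}^2=\det(I-K_{\cS,\cA}^2)^{-T/2}\le\exp(T\|K_{\cS,\cA}\|_F^2)<2.
\]
So $\|\mathcal L_\cA-1\|_{\mathbb Q}\le1$.

Given $\cS$, the rows outside $\cS$ have law $\mathbb Q$ and are independent of the rows in $\cS$. Let $\bar f_\cA$ be the conditional expectation of $f_\cA$ given $\cS$ and the rows outside $\cS$. It depends on the rows in $\cA\setminus\cS$ and integrates to zero over each of them. If $\cA\cap\cS=\emptyset$, it equals $f_\cA$. Otherwise it is the $\mathbb Q$-integral of $f_\cA(\mathcal L_{\cA\cap\cS}-1)$ over the rows in $\cA\cap\cS$. In both cases,
\begin{equation}\label{bar}
\|\bar f_\cA\|_{\mathbb Q}\le\|f_\cA\|_{\mathbb Q}.
\end{equation}

\textit{Upper bound on the correlation.} The expectation $\E[f_\cA\mid\cS]$ vanishes unless $\cA\subset\cS$. In that case it is at most $\|f_\cA\|_{\mathbb Q}$ in absolute value, by \eqref{bar}. The Cauchy--Schwarz inequality gives
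\begin{equation}\label{corr}
|\E[gf]|\le\mu\sum_\cA\pi_0^{|\cA\cup\{i,j\}|}\|f_\cA\|_{\mathbb Q}
\le\mu\{4\pi_0^4(1+\pi_0^2)^{2N}\}^{1/2}\|f\|_{\mathbb Q}\le3\mu\pi_0^2\|f\|_{\mathbb Q},
\end{equation}
where the last step uses $N\pi_0^2\le1/100$.

\textit{Lower bound on the second moment.} Put
\[
f'_\cS=\sum_{\cA\cap\cS\ne\emptyset}f_\cA,\qquad f''_\cS=\sum_{\cA\cap\cS\ne\emptyset}\bar f_\cA.
\]
By Jensen's inequality, $\E[f^2\mid\cS]\ge\|f-f'_\cS+f''_\cS\|_{\mathbb Q}^2$. For $|\cA|\le r$,
\begin{equation}\label{overlap}
\E\big[(2m)^{|\cA\cap\cS|}1_{\{\cA\cap\cS\ne\emptyset\}}\big]\le(1+2m\pi_0)^r-1\le e^{1/50}-1\le\tfrac1{25}.
\end{equation}
In particular, $\E\|f'_\cS\|_{\mathbb Q}^2\le\|f\|_{\mathbb Q}^2/25$.

Terms of $f''_\cS$ with different sets $\cA\setminus\cS$ are orthogonal. Among terms with the same $\cA\setminus\cS$, apply the Cauchy--Schwarz inequality with weights $(2m)^{|\cA\cap\cS|}$. The reciprocal weights sum to at most $\{1+1/(2m)\}^{2m}-1<2$. With \eqref{bar}, this yields
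\[
\|f''_\cS\|_{\mathbb Q}^2\le2\sum_{\cA\cap\cS\ne\emptyset}(2m)^{|\cA\cap\cS|}\|f_\cA\|_{\mathbb Q}^2.
\]
By \eqref{overlap}, $\E\|f''_\cS\|_{\mathbb Q}^2\le2\|f\|_{\mathbb Q}^2/25$. Minkowski's inequality now gives
\[
(\E f^2)^{1/2}\ge\big(1-\tfrac15-\tfrac{\sqrt2}5\big)\|f\|_{\mathbb Q}\ge\tfrac12\|f\|_{\mathbb Q}.
\]
Together with \eqref{corr}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lowdeg}]
Let $k$ be the smallest integer with $(s\rho^{-2})^k\ge2r^2T$. Since $r\le T$, we have $k\le C\log T$, so $\nu=k+2\le T$ for $T\ge T_0$. Set
\[
O=(W/\sqrt s)^{\otimes k},\quad m=w^k,\quad \theta=\rho^{k+2},\quad \mu=\theta s^{-k/2},\quad N=m\Big\lfloor\frac{\delta d}{4(k+2)m}\Big\rfloor.
\]
Then $2r^2T\mu^2\le1$, $\theta^2\ge c(r^2T)^{-\gamma}$ and $m\le C(r^2T)^\xi$. The assumption on $d$ gives $N\ge300rm^2$ and $N\ge cd/\log T$.

Use the second version of Lemma \ref{lem:embed} with $D=2N$ and $B=N/m+1$. Choose the $Bm$ columns of $[E_1:\cdots:E_B]$ uniformly without replacement from the standard basis of $\real^D$, and do the same independently for $[F_1:\cdots:F_B]$. The cell has $4N\le d$ observed variables and at most $4N(k+2)\le\delta d$ omitted ones, so it defines a random model in $\cM$. Write $G^{(b)}=\theta E_bOF_b^\top$. The entries of $G$ are bounded by $\mu$, and $\|G\|_F^2=Bm\theta^2\ge N\theta^2$.

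Let $\hat v$ be the forecast of the outputs. Define $\wh G$ by integrating $\hat v\,u^{\circ\top}$ over $u^\circ\sim N(0,I)$, with the rest of the sample fixed. Each entry of $\wh G$ has interaction order at most $r$. The coordinates of $u^\circ$ are orthonormal and independent of $G$ and of the rest of the sample. Bessel's inequality therefore gives
\begin{equation}\label{bessel}
d\,\cR(\hat y;\cM)\ge\E\|\hat v-Gu^\circ\|^2\ge\E\|\wh G-G\|_F^2.
\end{equation}

Let $\mathcal F$ be generated by $(E_b,F_b)_{b<B}$, the paths of all series in those blocks, the padding series, and the inputs after date $T+1-\nu$. Given $\mathcal F$, exactly $N$ inputs and $N$ outputs remain, and block $B$ is placed uniformly among them. Form $X$ from the remaining inputs at dates $1-\nu,\ldots,T-\nu$ and the remaining outputs at dates $1,\ldots,T$, dividing the outputs by $(\sigma^2+\theta^2)^{1/2}$.

The remaining outputs have covariance $(\sigma^2+\theta^2)I$, because $O$ is orthogonal and the idle outputs have the raised variance. So, given $\mathcal F$, the matrix $X$ has the law required by Lemma \ref{lem:one}. Apply that lemma with $f=\wh G_{ij}$ and $g=G^{(B)}_{ij}$, and sum over the $N^2$ remaining pairs. By the Cauchy--Schwarz and Jensen inequalities,
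\[
\E\langle G^{(B)},\wh G\rangle\le6\mu(m/N)^2N\,(\E\|\wh G\|_F^2)^{1/2}.
\]
The blocks are exchangeable, and the law of the data depends on them only through $G$. Since $B\le2N/m$,
\[
\E\langle G,\wh G\rangle=B\,\E\langle G^{(B)},\wh G\rangle\le12\mu m\,(\E\|\wh G\|_F^2)^{1/2}.
\]
Expanding the square and minimizing over the value of $\E\|\wh G\|_F^2$, we obtain
\[
\E\|\wh G-G\|_F^2\ge N\theta^2-144\mu^2m^2\ge N\theta^2/2,
\]
because $\mu\le\theta$ and $N\ge300m^2$. With \eqref{bessel}, this gives $\cR(\hat y;\cM)\ge N\theta^2/(2d)\ge c(r^2T)^{-\gamma}/\log T$.
\end{proof}

\end{document}
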